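\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}[section]

\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\cR}{\mathcal R}

\begin{document}

\title[Converse limit theorems for $U$-statistics]{Sharp Lower Bounds and Converse Limit Theorems for $U$-Statistics Indexed by a Random Walk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $U_n=\sum_{1\le i<j\le n}h(\xi(S_i),\xi(S_j))$, where $\xi$ is an i.i.d.\ scenery and $S$ is a random walk on $\Z$ which is transient or normally attracted to a strictly stable law (symmetric if its index is one). The kernel $h$ is symmetric, centered and integrable, also on the diagonal. Suppose that its first Hoeffding projection is normally attracted to a $\beta$-stable law, $1<\beta<2$. Franke, P\`ene and Wendler showed that the linear part of $U_n$ dominates if $h$ has a moment of order $p>2\beta/(1+\beta)$. We prove that for $1<p<2\beta/(1+\beta)$ the remainder can cancel the linear part, and we find the exact extent of this cancellation. Stable limits of index $\gamma$ occur precisely for
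\[
\frac p{2-p}<\gamma<\frac{2(\beta-p)}{(2-p)(\beta-1)}.
\]
For $1<\gamma<2$ and $1<p<2\gamma/(1+\gamma)$, we also determine all laws of the projection that are compatible with a $\gamma$-stable limit, and all that are compatible with the strong law at the same normalization. The answers are two different Lorentz spaces. Classical $U$-statistics are included.
\end{abstract}

\maketitle

\section{Introduction}

The model of Kesten and Spitzer \cite{KS} consists of a random walk $(S_n)_{n\ge0}$ on $\Z$ with $S_0=0$ and an independent i.i.d.\ scenery $(\xi(x))_{x\in\Z}$. Throughout, the walk is of one of two kinds.
\begin{itemize}
\item It is transient. This includes stable attraction with index $\alpha<1$, and also the walk $S_n=n$, which gives independent observations.
\item It is irreducible and strongly aperiodic, and $n^{-1/\alpha}S_n$ converges in distribution to a non-degenerate stable law with $1<\alpha\le2$, or to a symmetric Cauchy law ($\alpha=1$).
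\end{itemize}
To treat all cases together, put
\[
G_n:=\sum_{k=0}^nP(S_k=0),\qquad m_n:=\frac n{G_n},\qquad a_n(\gamma):=n^2m_n^{\frac1\gamma-1}=nG_nm_n^{\frac1\gamma}.
\]
In the transient case $m_n\sim cn$. By the local limit theorem, $m_n\sim cn^{1/\alpha}$ if $\alpha>1$ and $m_n\sim cn/\log n$ if $\alpha=1$.

Let $\ell(\xi(0))$ be centered and in the normal domain of attraction of a centered $\gamma$-stable law $F$, with $1<\gamma\le2$. Stable laws are always taken to be non-degenerate. It is known that
\begin{equation}\label{rwrs}
\Big(\frac n{a_n(\gamma)}\sum_{i\le nt}\ell(\xi(S_i))\Big)_{t\in[0,1]}\Rightarrow(\Delta^F_t)_{t\in[0,1]}
\end{equation}
for the finite dimensional distributions; see \cite{KS,CGP} and the summary in \cite{FPW2}. Up to a positive constant, $\Delta^F$ is the Kesten--Spitzer process if $\alpha>1$, and the L\'evy process generated by $F$ otherwise.

Our object is
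\[
U_n:=\sum_{1\le i<j\le n}h(\xi(S_i),\xi(S_j)).
\]
By a \emph{kernel} we mean a law $\mu$ for the scenery together with a symmetric measurable function $h$ such that
\[
E|h(\xi(1),\xi(2))|<\infty,\qquad E|h(\xi(1),\xi(1))|<\infty,\qquad Eh(\xi(1),\xi(2))=0.
\]
It is a \emph{$p$-kernel} if also $E|h(\xi(1),\xi(2))|^p<\infty$. We allow sceneries with values in $\mathbb R^d$, since a Borel isomorphism makes them real valued. With $h_1(u):=Eh(u,\xi(1))$ and $h_2(u,v):=h(u,v)-h_1(u)-h_1(v)$, the Hoeffding decomposition is
\[
U_n=(n-1)L_n+R_n,\qquad L_n:=\sum_{i\le n}h_1(\xi(S_i)),\quad R_n:=\sum_{i<j\le n}h_2(\xi(S_i),\xi(S_j)).
\]
We call the law of $h_1(\xi(0))$ the \emph{projection law}.

Cabus and Guillotin-Plantard \cite{CG} and Guillotin-Plantard and Ladret \cite{GL} studied $U_n$ under fourth moment assumptions. Franke, P\`ene and Wendler \cite{FPW} extended the stable limit theorem of Heinrich and Wolf \cite{HW} to this model. They assume that the projection law is normally attracted to a $\beta$-stable law $F$, and that $h$ is a $p$-kernel for some $p>2\beta/(1+\beta)$. They show that $R_n$ is then negligible, so that
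\begin{equation}\label{conv}
\big(U_{\lfloor nt\rfloor}/a_n(\gamma)\big)_{t\in[0,1]}\Rightarrow(t\Delta^F_t)_{t\in[0,1]}
\end{equation}
with $\gamma=\beta$. (The factor $t$ comes from $(\lfloor nt\rfloor-1)/n$ and is missing from the statement in \cite{FPW}.) We always understand \eqref{conv} as convergence of finite dimensional distributions.

With fewer moments, one expects the theorem to fail because $R_n$ becomes too large. Limit theorems for large degenerate statistics are given in \cite{DDMS,FPW2}. We ask whether the linear part at least remains a \emph{lower} bound for $U_n$. It does not. The remainder can cancel it, and $U_n$ can satisfy \eqref{conv} with an index $\gamma>\beta$, hence with a polynomially smaller normalization. The reason is that a large value of $h_1(u)$ may be produced by a set of second arguments which is too small to have been sampled. The $p$-th moment restricts how small this set can be. We prove a lower bound for all $p$-kernels which shows that no other mechanism gives more cancellation. We then turn this bound into exact converses of the weak and of the almost sure limit theorem.

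The closest earlier results that we know concern independent observations. Gin\'e and Zinn proved Marcinkiewicz laws for $U$-statistics \cite{GZ1}, and showed that tightness of $U_n/n$ forces $h$ to be degenerate and square integrable \cite{GZ2}. Zhang \cite{Zh} and Lata{\l}a and Zinn \cite{LZ} characterized the strong law for symmetrized $U$-statistics, where the linear part vanishes. As far as we know, the lower bound and the two characterizations below are new even for $S_n=n$.

Our lower bound adapts the concentration inequality argument of Chen and Shao \cite{CS}. The almost sure result also uses row and column conditions of the kind found in \cite{Zh,LZ}. The way in which Lorentz spaces arise is familiar from the real interpolation method of Lions and Peetre, see \cite{BL}.

\section{Main Results}

We write $Q(Y,a):=\sup_zP(|Y-z|\le a)$. The first theorem keeps the assumption of \cite{FPW} on the projection and weakens the one on the kernel.

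\begin{theo}\label{theo1}
Let $1<\beta<2$ and $1<p<\frac{2\beta}{1+\beta}$. Let $\nu$ be a centered law in the normal domain of attraction of a $\beta$-stable law. Put
\[
\gamma_*:=\frac p{2-p},\qquad\gamma^*:=\frac{2(\beta-p)}{(2-p)(\beta-1)},
\]
so that $1<\gamma_*<\beta<\gamma^*<2$.
\begin{itemize}
\item[(a)] For every $p$-kernel with projection law $\nu$,
\[
Q(U_n,Ka_n(\gamma^*))\to0\quad\text{for all }K>0,
\]
and $U_n/a_n(\gamma_*)\to0$ in probability.
\item[(b)] For every $\gamma\in(\gamma_*,\gamma^*)$ and every centered $\gamma$-stable law $F$, some $p$-kernel with projection law $\nu$ satisfies \eqref{conv}.
\item[(c)] Some kernel with projection law $\nu$ has finite moments of all orders below $\frac{2\beta}{1+\beta}$ and satisfies $U_n/a_n(\beta)\to0$ almost surely.
\end{itemize}
\end{theo}

Thus $|U_n|/a_n(\gamma^*)\to\infty$ in probability, and the indices that can occur in \eqref{conv} form exactly the interval $(\gamma_*,\gamma^*)$. For $\beta=3/2$ and $p=11/10$, this is $(11/9,16/9)$. At $p=2\beta/(1+\beta)$, the convergence \eqref{conv} still holds with $\gamma=\beta$, by Proposition \ref{upper} below.

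We now drop all assumptions on the projection and ask what the behavior of $U_n$ implies about it. Let
\begin{equation}\label{range}
1<\gamma<2,\qquad1<p<\frac{2\gamma}{1+\gamma},
\end{equation}
and define
\[
\rho:=\frac{2p-\gamma(2-p)}{2-\gamma(2-p)},\qquad q:=\frac{2p-\gamma(2-p)}{2-\gamma}.
\]
Then $p<\rho<\gamma$ and $q>\rho$. For a law $\nu$, put $\bar\nu(t):=\nu(\{x:|x|>t\})$. We say that $\nu$ belongs to the Lorentz space $L^{\rho,r}$ if
\[
\int_1^\infty\big(t\,\bar\nu(t)^{1/\rho}\big)^r\,\frac{dt}t<\infty.
\]

\begin{theo}\label{theo2}
Assume \eqref{range}. Let $\nu$ be a centered law and $F$ a centered $\gamma$-stable law. The following are equivalent.
\begin{itemize}
\item[(i)] Some $p$-kernel with projection law $\nu$ satisfies \eqref{conv}.
\item[(ii)] Some $p$-kernel with projection law $\nu$ satisfies $U_n/a_n(\gamma)\to0$ in probability.
\item[(iii)] Some $p$-kernel with projection law $\nu$ satisfies $\liminf_nQ(U_n,Ka_n(\gamma))>0$ for some $K$.
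\item[(iv)] $\nu$ belongs to $L^{\rho,q}$.
\end{itemize}
\end{theo}

\begin{theo}\label{theo3}
Assume \eqref{range} and let $\nu$ be a centered law. There is a $p$-kernel with projection law $\nu$ and $U_n/a_n(\gamma)\to0$ almost surely if and only if $\nu$ belongs to $L^{\rho,1}$, that is,
\[
\int_0^\infty\bar\nu(t)^{1/\rho}\,dt<\infty.
\]
\end{theo}

A finite moment of order $\rho$ is therefore sufficient but not necessary in Theorem \ref{theo2}, and necessary but not sufficient in Theorem \ref{theo3}. Neither the conditions nor the kernels that we construct depend on the walk.

Theorem \ref{theo2} also shows that the threshold $4/3$ in the law of the iterated logarithm of \cite[Theorem 2]{FPW} cannot be lowered, even for $h_1=\pm1$. Indeed, for $1<p<4/3$ it gives a $p$-kernel with this projection which satisfies \eqref{conv} with some $\gamma<2$.

\section{Auxiliary Results}

Whenever \eqref{range} is assumed, we write $a_n=a_n(\gamma)$ and
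\[
s:=\frac2\gamma-1,\qquad b:=p-1,\qquad\lambda:=\frac{s+b}{2-p}.
\]
A direct computation gives
\begin{equation}\label{expo}
\rho=p+\frac b\lambda=2-\frac s\lambda,\qquad\frac q\rho=1+\frac bs,\qquad\lambda\gamma=\frac2{2-p}-\gamma<1.
\end{equation}
In particular $\rho<2-s\gamma=\gamma$. The constant $C$ may change from line to line.

Let $N_n(x):=\sum_{i=1}^n\one_{\{S_i=x\}}$, $V_n:=\sum_xN_n(x)^2$ and $\cR_n:=\{S_1,\dots,S_n\}$. Then
\begin{equation}\label{sites}
U_n=\sum_{x<y}N_n(x)N_n(y)h(\xi(x),\xi(y))+\sum_x\binom{N_n(x)}2h(\xi(x),\xi(x)).
\end{equation}
Let $\xi'$ be an independent copy of the scenery. For $I\subset\Z$, we obtain $U_n^I$ from $U_n$ by replacing $\xi(x)$ with $\xi'(x)$ for all $x\in I$.

\begin{prop}\label{walk}
We have $EV_n\le2nG_n$ and $E|\cR_n|\le2m_n$. Hence the event
\[
\Omega_n(A):=\{V_n\le AnG_n,\ |\cR_n|\le Am_n\}
\]
has probability at least $1-4/A$.
\end{prop}

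\begin{proof}
The first bound follows from $V_n=\sum_{i,j\le n}\one_{\{S_i=S_j\}}$. By the strong Markov property, $EN_{2n}(x)\ge P(x\in\cR_n)G_n$. Summing over $x$ gives the second.
\end{proof}

The following upper bound is a weighted version of a standard estimate, compare \cite{GZ1}.

\begin{prop}\label{upper}
If $1<p\le4/3$, then every $p$-kernel satisfies $R_n/a_n(\frac p{2-p})\to0$ in probability.
\end{prop}

\begin{proof}
The normalization equals $n^2m_n^{2/p-2}$. The terms with $S_i=S_j$ have total $L^1$-norm at most $CEV_n\le Cn^2/m_n$, so they are negligible. Let $R_n'$ be the sum of the other terms.

Martingale differences satisfy $E|\sum d_i|^p\le2\sum E|d_i|^p$, see \cite{BE}. We apply this twice, conditionally on the walk. We then use $\sum_xN_n(x)^p\le n^{2-p}V_n^{p-1}$ and Jensen's inequality to get
\[
E|R_n'|^p\le4\|h_2\|_p^p\,E\Big(\sum_xN_n(x)^p\Big)^2\le C\|h_2\|_p^p\,n^{2p}m_n^{2-2p}.
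\]
If $h_2$ is bounded, orthogonality gives $E|R_n'|\le\|h_2\|_2EV_n$, which is negligible. The general case follows by approximating $h_2$ in $L^p$ by the degenerate parts of truncations of $h$.
\end{proof}

For a function $w$ on a probability space and $m>0$, define the norm
\[
\|w\|_{(m)}:=\inf\{\|w'\|_1+m^{-1/2}\|w''\|_2:\ w=w'+w''\}.
\]
It is nonincreasing in $m$ and at most $\|w\|_1$. For $1<r<2$,
\begin{equation}\label{interp}
\|w\|_{(m)}\le2m^{\frac1r-1}\|w\|_r,\qquad\sum_{j\ge0}2^{j(r-1)}\|w\|_{(2^j)}^r\le C_r\|w\|_r^r.
\end{equation}
The first inequality follows by truncation at $m^{1/r}\|w\|_r$. The second follows from the identity $(L^1,L^2)_{2-2/r,\,r}=L^r$, see \cite[Lemma 3.1.3 and Theorem 5.2.1]{BL}.

For a kernel $h$, put $\omega_m(u):=\|h_2(u,\cdot)\|_{(m)}$. Integrating \eqref{interp} in $u$ shows that every $p$-kernel with $1<p<2$ satisfies
\begin{equation}\label{ej}
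\sum_{j\ge0}e_j<\infty,\qquad\text{where }e_j:=2^{j(p-1)}\|\omega_{2^j}\|_p^p.
\end{equation}
All our lower bounds come from the next inequality, which needs only integrability.

\begin{prop}\label{key}
For every kernel and every $\varepsilon\in(0,1)$ there is a constant $C_0$ such that, for all $n$ and $T>0$ with $Q(U_n,nG_nT)>\varepsilon$,
\[
\mu(|h_1|>t)\le\frac{C_0T^2}{m_nt^2}+\mu\Big(\omega_{m_n}>\frac t{C_0}\Big)\qquad\text{for }C_0\le t\le T.
\]
\end{prop}

\begin{proof}
Write $m=m_n$, $G=G_n$, $a=nGT$ and $A=8/\varepsilon$. By Proposition \ref{walk}, there are a number $z$ and a trajectory in $\Omega_n(A)$, given which the event $\mathcal E:=\{|U_n-z|\le a\}$ has probability at least $\varepsilon/2$. We fix this trajectory and write $N_x=N_n(x)$. Let $I:=\{x:1\le N_x\le2AG\}$. Then
\[
|I|\le Am,\qquad n_I:=\sum_{x\in I}N_x\ge n-\frac{V_n}{2AG}\ge\frac n2,\qquad\sqrt{V_n}\le\sqrt A\,nm^{-1/2}.
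\]

We first compute the effect of resampling one site. By \eqref{sites},
\begin{equation}\label{diff}
U_n-U_n^{\{x\}}=nN_x\big(h_1(\xi(x))-h_1(\xi'(x))\big)+N_x\big(r_x(\xi(x))-r_x(\xi'(x))\big),
\end{equation}
where
\[
r_x(u):=\sum_{y\ne x}N_yh_2(u,\xi(y))+\frac{N_x-1}2h(u,u)-N_xh_1(u).
\]
The random function $r_x$ is independent of $(\xi(x),\xi'(x))$. Put $d(u):=|h(u,u)|+|h_1(u)|$. Given a decomposition $h_2(u,\cdot)=w'+w''$, we center both parts and obtain
\[
E|r_x(u)|\le2n\|w'\|_1+\sqrt{V_n}\|w''\|_2+N_xd(u).
\]
Let $\delta:=\varepsilon/(64A^2)$ and $D:=\{\omega_m\le\delta t,\ d\le\delta tm\}$. It follows that
\begin{equation}\label{error}
E|r_x(u)|\le2An\Big(\omega_m(u)+\frac{d(u)}m\Big)\le4A\delta nt\qquad(x\in I,\ u\in D).
\end{equation}

Define
\[
B:=D\cap\{h_1>t\},\qquad B':=D\cap\{h_1\le t/2\},\qquad\kappa:=\mu(B)\mu(B').
\]
Since $\omega_m(u)\le\|h_2(u,\cdot)\|_1$ and $m\ge1/2$, we have $\mu(B')\ge1/2$ once $t$ exceeds a constant independent of $n$. The function $\psi:=\mu(B')\one_B-\mu(B)\one_{B'}$ has mean zero and variance at most $\kappa$. Put
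\[
J_x:=\one_B(\xi(x))\one_{B'}(\xi'(x)),\qquad\varphi(y):=\max(-2a,\min(y-z,2a)).
\]
Exchanging $\xi(x)$ and $\xi'(x)$ gives
\begin{equation}\label{cov}
\sum_{x\in I}E\big[J_x\big(\varphi(U_n)-\varphi(U_n^{\{x\}})\big)\big]=E\Big[\varphi(U_n)\sum_{x\in I}\psi(\xi(x))\Big]\le2a\sqrt{Am\kappa}.
\end{equation}

We now bound the left side from below. For $x\in I$ we have $nN_xt/(2A)\le a$, because $t\le T$. The function $\varphi$ is nondecreasing and $1$-Lipschitz, with slope one on $[z-2a,z+2a]$. Hence \eqref{diff} shows that, on $\{J_x=1\}$,
\[
\varphi(U_n)-\varphi(U_n^{\{x\}})\ge\frac{nN_xt}{2A}\one_{\mathcal E}-N_x\big(|r_x(\xi(x))|+|r_x(\xi'(x))|\big).
\]
The sum $\sum_{x\in I}N_xJ_x$ has mean $n_I\kappa$ and variance at most $V_n\kappa$. Together with \eqref{error}, this shows that the left side of \eqref{cov} is at least
\[
\frac{nt}{2A}\Big(\frac\varepsilon2n_I\kappa-\sqrt{V_n\kappa}\Big)-8A\delta nt\,n_I\kappa\ \ge\ \frac\varepsilon{16A}n^2t\kappa-n^2T\sqrt{\kappa/m}.
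\]
Since $a\sqrt m=n^2T/\sqrt m$, we conclude that $\mu(B)\le2\kappa\le CT^2/(mt^2)$.

The same argument applies to $-h$. Finally, $\mu(d>\delta tm)\le C/(tm)\le CT^2/(mt^2)$ for $1\le t\le T$.
\end{proof}

Next we construct the kernels which hide their projection.

\begin{prop}\label{hide}
Assume \eqref{range}. Let $\zeta$ be a random vector and let $f_k(\zeta)$, $k\ge0$, be centered and square integrable. Let $M_k>0$ satisfy
\[
\sum_kM_k^{-1}<\infty,\qquad\sum_kM_k^b\|f_k\|_p^p<\infty,
\]
and define $\delta_k\ge0$ by $\|f_k\|_2^2=\delta_k^{2+s}M_k^s$. Then there is a $p$-kernel whose scenery has a coordinate distributed as $\zeta$, whose projection is $\sum_kf_k(\zeta)$, and which has the following properties.
\begin{enumerate}
\item If $\delta_k\to0$ and $M_{k+1}\ge\sqrt2M_k$ for all $k$, then $\max_{l\le n}|U_l|/a_n\to0$ in probability.
\item If $\sum_k\delta_k<\infty$, then $U_n/a_n\to0$ almost surely.
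\end{enumerate}
The kernel depends only on $\zeta$, $(f_k)$ and $(M_k)$.
\end{prop}

\begin{proof}
Multiplying all $M_k$ by a constant, we may assume $\sum M_k^{-1}\le1$. Choose disjoint intervals $A_k\subset[0,1]$ of lengths $1/M_k$. Let $\xi(x)=(\zeta_x,\vartheta_x)$, where $\zeta_x$ is a copy of $\zeta$ and $\vartheta_x$ is independent and uniform on $[0,1]$. Put
\[
g\big((\zeta,\vartheta),(\zeta',\vartheta')\big):=\sum_kf_k(\zeta)M_k\one_{A_k}(\vartheta'),\qquad h(u,v):=g(u,v)+g(v,u).
\]
At most one term of the series is nonzero, so $\|g\|_p^p=\sum M_k^b\|f_k\|_p^p<\infty$. Moreover $g(\xi(1),\xi(1))$ has the same law as $g(\xi(1),\xi(2))$. Thus $h$ is a $p$-kernel, and $h_1=\sum f_k$.

Let $\Phi_k(l):=\sum_{i\le l}f_k(\zeta_{S_i})$ and $W_k(l):=M_k\sum_{i\le l}\one_{A_k}(\vartheta_{S_i})$. Then
\[
U_l=\sum_k\Phi_k(l)W_k(l)-\sum_{i\le l}g(\xi(S_i),\xi(S_i)).
\]
The maximum over $l\le n$ of the absolute value of the last sum has mean at most $Cn\le Ca_nm_n^{-1/\gamma}$.

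We have two bounds for the $k$-th product. First,
\[
P(W_k(n)\ne0)\le E|\cR_n|/M_k\le2m_n/M_k.
\]
Second, given the walk, the variables $f_k(\zeta_{S_i})$ are associated, being coordinates of a vector with independent entries. The partial sums $Y_l$ of centered associated variables satisfy $E(\max_{l\le n}Y_l)^2\le EY_n^2$, by Newman and Wright \cite[Theorem 2]{NW}. Applying this with both signs gives $E[\max_{l\le n}\Phi_k(l)^2\,|\,S]\le2V_n\|f_k\|_2^2$. Given the walk, $W_k$ is independent of $\Phi_k$ and nondecreasing, and $W_k(n)$ has mean $n$. Therefore
\[
E\max_{l\le n}|\Phi_k(l)W_k(l)|\le2n\sqrt{nG_n}\,\|f_k\|_2=2a_nm_n^{-s/2}\|f_k\|_2.
\]
Using the better bound for each $k$, we obtain
\begin{equation}\label{hidden}
P\Big(\max_{l\le n}|U_l|>\varepsilon a_n\Big)\le C_\varepsilon m_n^{-1/\gamma}+C_\varepsilon\sum_k\min\Big(\frac{m_n}{M_k},\ \delta_k^{1+s/2}\Big(\frac{M_k}{m_n}\Big)^{s/2}\Big).
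\end{equation}

In case (1), the terms with $M_k>Km_n$ add up to at most $C/K$. For fixed $K$, the sum of the other terms tends to zero, since $M_k$ grows geometrically and $\delta_k\to0$. This proves (1).

In case (2), the $k$-th term equals $\delta_k\min(y,y^{-s/2})$ with $y=m_n/(\delta_kM_k)$, or zero if $\delta_k=0$. The ratio $m_{2n}/m_n$ has a limit larger than one. So the sum of this term over $n=2^i$, $i\ge0$, is at most $C\delta_k$, and \eqref{hidden} is summable along $n=2^i$. As $a_n$ is nondecreasing and $a_{2n}\le Ca_n$, the Borel--Cantelli lemma gives (2).
\end{proof}

The last proposition improves on \eqref{ej} when a strong law holds. We write
\[
\|w\|_{\rho,1}:=\int_0^\infty P(|w|>t)^{1/\rho}\,dt.
\]
This is a Banach function norm \cite[Chapter 4, Theorem 4.3]{BS}, so it satisfies Minkowski's integral inequality.

\begin{prop}\label{strong}
Assume \eqref{range}, and let $h$ be a $p$-kernel with $U_n/a_n\to0$ almost surely. Then there is a random variable $H\ge0$ with $\|H\|_{\rho,1}<\infty$ such that, for all large $m$,
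\[
\mu(\omega_m>6m^{1/\gamma})\le\frac Cm+2P(H>m^{1/\gamma}).
\]
\end{prop}

\begin{proof}
For $z=(u,u')$ and $z'=(v,v')$, define the symmetric function
\[
\tilde h(z,z'):=h(u,v)-h(u',v)-h(u,v')+h(u',v').
\]
Let $Z,Z',Z_i,Z_i'$ be independent with law $\mu\otimes\mu$. For $j\ge1$ put
\[
k_j:=2^{12j},\qquad c_j:=k_j^{1+1/\gamma},\qquad\pi_j:=P\Big(\sum_{i,l\le k_j}\tilde h(Z_i,Z_l')^2\ge c_j^2\Big).
\]

\emph{Step 1: $\sum_j\pi_j<\infty$.} Let $n_j$ be the first $n$ with $m_n\ge2^8k_j$. Since $m_{n+1}\le m_n+1$, we have $m_{n_j}\le2^9k_j$. For $j\ge2$, the event $\Gamma_j:=\Omega_{n_j}(16)\cap\Omega_{n_{j-1}}(16)$ has probability at least $1/2$.

We work on $\Gamma_j$ and write $n=n_j$. The sites with $N_n(x)<G_n/32$ receive at most $n/2$ visits in total. By the Cauchy--Schwarz inequality, at least $n^2/(4V_n)\ge4k_j$ sites have $N_n(x)\ge G_n/32$. At most $16m_{n_{j-1}}\le2k_j$ of them belong to $\cR_{n_{j-1}}$. Among the remaining ones we choose, as a function of the walk, two disjoint sets $I,J$ of size $k_j$. By \eqref{sites},
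\[
Y:=U_n-U_n^I-U_n^J+U_n^{I\cup J}=\sum_{x\in I,\,y\in J}N_n(x)N_n(y)\tilde h(\tilde\xi(x),\tilde\xi(y)),
\]
where $\tilde\xi(x)=(\xi(x),\xi'(x))$. Let $\mathcal F_j$ be generated by the whole walk and by $\xi(S_i)$, $1\le i\le n_j$. The four statistics in $Y$ have the same law given $\mathcal F_{j-1}$.

Exchanging the coordinates of $\tilde\xi(x)$ changes the sign of all terms containing $x$. So we may insert products of independent random signs $\epsilon_x\epsilon_y$ without changing the conditional law of $Y$. A polynomial $X$ of degree two in random signs satisfies $EX^4\le81(EX^2)^2$ by Bonami's inequality. The Paley--Zygmund inequality then gives $P(X^2\ge EX^2/4)\ge1/144$. Since $a_n=G_n^2m_n^{1+1/\gamma}\le2^{18}G_n^2c_j$, we obtain on $\Gamma_j$
\[
\frac{\pi_j}{144}\le P\big(|Y|\ge2^{-11}G_n^2c_j\,\big|\,\mathcal F_{j-1}\big)\le4P\big(|U_{n_j}|\ge2^{-31}a_{n_j}\,\big|\,\mathcal F_{j-1}\big).
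\]
By L\'evy's conditional Borel--Cantelli lemma, the right side is almost surely summable. Hence $\sum_{j\ge2}\pi_j\one_{\Gamma_j}$ is bounded by some constant $K$ on an event of probability at least $3/4$. Integrating over this event gives $\sum_{j\ge2}\pi_j\le4K$.

\emph{Step 2: a decomposition of $\tilde h$.} Let
\[
B_j:=\big\{z:\ k_jE\min(1,\tilde h(z,Z')^2/c_j^2)\ge4\big\}.
\]
For $z\in B_j$, the sum $\sum_{l\le k_j}\min(1,\tilde h(z,Z_l')^2/c_j^2)$ has mean at least $4$ and variance at most its mean. It is therefore at least $1$ with probability at least $1/2$. Thus $2\pi_j\ge1-(1-P(Z\in B_j))^{k_j}$, and $\sum_jk_jP(Z\in B_j)<\infty$.

Let $\tau(z)$ be the least $k_j$ such that $z\notin B_i$ for all $i\ge j$. Then $E\tau(Z)\le k_1+\sum_jk_{j+1}P(Z\in B_j)<\infty$, and
\begin{equation}\label{row}
E\big[\tilde h(z,Z')^2;\ |\tilde h(z,Z')|\le\tau(z)^{1+1/\gamma}\big]\le4\tau(z)^{2+s}.
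\end{equation}
We write $\tilde h=g_1+g_2+g_3$, where
\begin{align*}
g_1(z,z')&:=\tilde h(z,z')\one\{|\tilde h(z,z')|\le\tau(z')^{1+1/\gamma}\},\\
g_3(z,z')&:=\tilde h(z,z')\one\{|\tilde h(z,z')|>\max(\tau(z),\tau(z'))^{1+1/\gamma}\}.
\end{align*}
By \eqref{row} and symmetry,
\begin{equation}\label{g12}
\|g_1(\cdot,z')\|_2^2\le4\tau(z')^{2+s},\qquad\|g_2(z,\cdot)\|_2^2\le4\tau(z)^{2+s}.
\end{equation}

To control $g_3$, let $D_j:=\{(z,z'):|\tilde h(z,z')|\ge c_j,\ z\notin B_j,\ z'\notin B_j\}$. All sections of $D_j$ have measure at most $4/k_j$. So the number $X$ of pairs $(i,l)\in\{1,\dots,k_j\}^2$ with $(Z_i,Z_l')\in D_j$ satisfies $EX^2\le(EX)^2+9EX$. Hence $\pi_j\ge P(X\ge1)\ge EX/(EX+9)$, and $\sum_jk_j^2P((Z,Z')\in D_j)<\infty$.

A nonzero value of $|g_3|$ lies in some interval $[c_j,c_{j+1})$, and then $(z,z')\in D_j$. With $\eta:=2\gamma/(1+\gamma)$ we have $c_j^\eta=k_j^2$. We conclude that $E|g_3(Z,Z')|^\eta<\infty$.

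\emph{Step 3: the variable $H$.} Put
\[
H(z):=\|g_1(z,\cdot)\|_1,\qquad\sigma(z'):=\tau(z')+\|\tilde h(\cdot,z')\|_p^p.
\]
The function $\sigma$ is integrable. Write $\sigma=\sigma(z')$. By Markov's inequality and \eqref{g12},
\[
\|g_1(\cdot,z')\|_{\rho,1}\le\int_0^{\sigma^{1+\lambda}}(\sigma t^{-p})^{1/\rho}\,dt+\int_{\sigma^{1+\lambda}}^\infty(4\sigma^{2+s}t^{-2})^{1/\rho}\,dt=C\sigma.
\]
Here we used $1+(1+\lambda)(\rho-p)=\rho=2+s-(1+\lambda)(2-\rho)$, which follows from \eqref{expo}. Minkowski's inequality gives $\|H\|_{\rho,1}\le CE\sigma(Z')<\infty$.

By \eqref{interp} and \eqref{g12},
\[
\|\tilde h(z,\cdot)\|_{(m)}\le H(z)+2m^{-1/2}\tau(z)^{1+s/2}+2m^{1/\eta-1}\|g_3(z,\cdot)\|_\eta.
\]
This is at most $H(z)+4m^{1/\gamma}$ unless $\tau(z)>m$ or $\|g_3(z,\cdot)\|_\eta^\eta>m$. These exceptions have probability at most $C/m$.

Integrating $\tilde h((u,u'),(v,v'))$ in $v'$ gives $h_2(u,v)-h_2(u',v)$. This operation contracts $L^1$ and $L^2$, so
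\[
\omega_m(u)\le\omega_m(u')+\|\tilde h((u,u'),\cdot)\|_{(m)}.
\]
For large $m$, the event $\omega_m(u')\le m^{1/\gamma}$ has probability at least $1/2$, and it is independent of $u$. The assertion follows.
\end{proof}

\section{Proofs of Main Results}

We prove Theorems \ref{theo2} and \ref{theo3} first. For a law $\nu$, put $t_k:=2^{\lambda k}$, $u_0:=1$ and $u_k:=t_k^\rho\bar\nu(t_k)$ for $k\ge1$. By monotonicity of $\bar\nu$, the law belongs to $L^{\rho,r}$ if and only if $\sum u_k^{r/\rho}<\infty$. By \eqref{expo},
\begin{equation}\label{tk}
t_k^{2-\rho}=2^{ks},\qquad t_k^{p-\rho}=2^{-kb}.
\end{equation}

If $f$ is a centered variable with law $\nu$, let $f_0$ and $f_k$, $k\ge1$, be the centered versions of $f\one_{\{|f|\le t_1\}}$ and $f\one_{\{t_k<|f|\le t_{k+1}\}}$. Then $\sum f_k=f$, $\|f_k\|_2^2\le C2^{ks}u_k$ and $\|f_k\|_p^p\le C2^{-kb}u_k$. If we take $M_k=2^kx_k$ in Proposition \ref{hide}, we therefore have
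\begin{equation}\label{choice}
M_k^b\|f_k\|_p^p\le Cu_kx_k^b,\qquad\delta_k^{2+s}\le Cu_kx_k^{-s}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{theo2}]
Each of (i) and (ii) implies (iii).

\emph{(iii) implies (iv).} We may assume $K\ge1$. Whenever $Q(U_n,Ka_n)>\varepsilon$, Proposition \ref{key} with $T=Km_n^{1/\gamma}$ and Markov's inequality give
\begin{equation}\label{tail}
\bar\nu(t)\le C\big(m_n^st^{-2}+\|\omega_{m_n}\|_p^p\,t^{-p}\big)\qquad\text{for }C_0\le t\le m_n^{1/\gamma}.
\end{equation}
Under (iii) this holds for all large $n$. For each large $j$, choose $n$ with $2^j\le m_n\le2^{j+1}$. Taking $t=t_k$ and $j=k-i$, we get from \eqref{tk}, for large $k$,
\begin{equation}\label{uk}
u_k\le C\big(2^{-is}+e_{k-i}2^{ib}\big)\qquad\text{for all integers }0\le i\le(1-\lambda\gamma)k.
\end{equation}

Let $i_k$ be the least integer $i\ge0$ such that $i>(1-\lambda\gamma)k$ or $e_{k-i}>2^{-i(s+b)}$. Since $e_k\to0$, we have $i_k\ge1$ for large $k$. Then \eqref{uk} with $i=i_k-1$ gives $u_k\le C2^{-i_ks}$, that is, $u_k^{q/\rho}\le C2^{-i_k(s+b)}$. The map $k\mapsto(k-i_k,i_k)$ is injective, so
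\[
\sum_ku_k^{q/\rho}\le C+C\sum_k2^{-(1-\lambda\gamma)(s+b)k}+C\sum_j\ \sum_{i\ge0:\ 2^{-i(s+b)}<e_j}2^{-i(s+b)}.
\]
The innermost sum is at most $Ce_j$. Thus (iv) follows from \eqref{ej}.

\emph{(iv) implies (ii).} Choose a positive sequence $(v_k')\in\ell^{q/\rho}$ with $u_k/v_k'\to0$, and put $v_k:=\sum_{l\ge0}2^{-s|k-l|/2}v_l'$. By Young's inequality $(v_k)\in\ell^{q/\rho}$. Also $u_k/v_k\to0$ and $v_{k+1}\ge2^{-s/2}v_k$.

Take $x_k:=v_k^{1/s}$. Then $M_{k+1}\ge\sqrt2M_k$. By \eqref{choice}, $\delta_k\to0$ and $M_k^b\|f_k\|_p^p\le Cv_k^{q/\rho}$. Proposition \ref{hide}(1) gives a $p$-kernel with projection $f$ and $\max_{l\le n}|U_l|/a_n\to0$ in probability.

\emph{(iv) implies (i).} Let $\zeta=(\zeta',\zeta'')$ have independent coordinates with laws $\nu$ and $F$. As $\rho<\gamma$, the law of $f:=\zeta'-\zeta''$ also belongs to $L^{\rho,q}$. Let $h^\circ$ be the kernel just constructed for this $f$, and let $\ell$ be the coordinate $\zeta''$ of the scenery. Then
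\[
h(u,v):=h^\circ(u,v)+\ell(u)+\ell(v)
\]
is a $p$-kernel with projection $\zeta'$. It satisfies
\[
\frac1{a_n}\max_{l\le n}\Big|U_l-(l-1)\sum_{i\le l}\ell(\xi(S_i))\Big|\to0\quad\text{in probability}.
\]
Hence \eqref{conv} follows from \eqref{rwrs}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo3}]
Suppose that $\nu$ belongs to $L^{\rho,1}$. Then $v_k:=u_k^{1/\rho}+2^{-k}$ is summable. Take $x_k:=v_k^{-1-1/\lambda}$. These numbers are bounded away from zero, so $\sum M_k^{-1}<\infty$. By \eqref{choice} and \eqref{expo},
\[
M_k^b\|f_k\|_p^p\le Cv_k^{\rho-b-b/\lambda}=Cv_k,\qquad\delta_k^{2+s}\le Cv_k^{\rho+s+s/\lambda}=Cv_k^{2+s}.
\]
Proposition \ref{hide}(2) provides the kernel.

Conversely, suppose that $U_n/a_n\to0$ almost surely. Let $C_0$ be the constant of Proposition \ref{key} for $\varepsilon=1/2$. For large $n$, that proposition applies with $t=T=6C_0m_n^{1/\gamma}$. Combined with Proposition \ref{strong}, it gives
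\[
\bar\nu(6C_0m_n^{1/\gamma})\le\frac C{m_n}+2P(H>m_n^{1/\gamma}).
\]
Since $m_n\to\infty$ and $m_{n+1}/m_n\to1$, we get $\bar\nu(t)\le Ct^{-\gamma}+2P(H>t/C)$ for large $t$. As $\gamma>\rho$ and $\|H\|_{\rho,1}<\infty$, the function $\bar\nu^{1/\rho}$ is integrable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo1}]
The assumption on $\nu$ gives $t^\beta\bar\nu(t)\to c\in(0,\infty)$. For fixed $p$, the map
\[
\gamma\mapsto\rho=1+\frac{2(p-1)}{2-\gamma(2-p)}
\]
is an increasing bijection of $[\gamma_*,2]$ onto itself, with $\rho<\gamma$ in the interior. It takes the value $\beta\in(\gamma_*,2)$ at $\gamma^*$. Hence $\beta<\gamma^*<2$.

(a) Take $\gamma=\gamma^*$, so that $\rho=\beta$. Suppose that $Q(U_n,Ka_n)>\varepsilon$ along a subsequence, for some $K\ge1$ and $\varepsilon>0$. Fix $y\ge1$. Since $\lambda\gamma<1$, we may apply \eqref{tail} with $t=ym_n^\lambda$ for large $n$ in this subsequence. This yields
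\[
t^\beta\bar\nu(t)\le C\big(y^{\beta-2}+y^{\beta-p}m_n^b\|\omega_{m_n}\|_p^p\big).
\]
By \eqref{ej} and monotonicity, $m^b\|\omega_m\|_p^p\to0$ as $m\to\infty$. Thus $c\le Cy^{\beta-2}$ for all $y\ge1$, which is impossible.

For the second claim, $(n-1)L_n/a_n(\beta)$ is tight by \eqref{rwrs}, and $a_n(\beta)=o(a_n(\gamma_*))$. The remainder is covered by Proposition \ref{upper}.

(b) For $\gamma\in(\gamma_*,\gamma^*)$, condition \eqref{range} holds and $\rho<\beta$. So $\nu$ belongs to $L^{\rho,q}$, and Theorem \ref{theo2} applies.

(c) Take $\gamma=\beta$ and let $f$ have law $\nu$. Define $f_k$ as above, but with $2^k$ in place of $t_k$. Put $M_k:=2^{\beta k}(k+1)^A$ with $A:=2(2+s)/s$. Since $\|f_k\|_2^2\le C2^{k(2-\beta)}=C2^{\beta ks}$, we have $\delta_k\le C(k+1)^{-2}$. Moreover, for every $1<p<2\beta/(1+\beta)$,
\[
\sum_kM_k^{p-1}\|f_k\|_p^p\le C\sum_k(k+1)^{A(p-1)}2^{k(p(1+\beta)-2\beta)}<\infty.
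\]
The kernel of Proposition \ref{hide} is the same for all these $p$, and part (2) of that proposition completes the proof.
\end{proof}

\end{document}
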